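# Completeness and Optimality of Adjustment for Recovering Causal Effects from Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjustment under missing data (m-adjustment) fixes a set of covariates and discards every record in which one of them is missing. We ask what an arbitrary estimator can gain from the discarded records, when the missing variables are baseline covariates and hidden variables are allowed. Assuming only treatment overlap and a positive probability for each missingness pattern, we show that the causal effect is recoverable by some method if and only if an m-adjustment set exists. Deciding whether one exists is NP-complete, which corrects published algorithmic claims. We then show that every fixed adjustment set can be exponentially inefficient, and give an estimator that adjusts each record with its own set. It attains the exact minimax variance when data are missing completely at random, and is within a factor of four of it for a class of missing-not-at-random graphs.

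## 1 Introduction

Estimating the effect of a treatment $X$ on an outcome $Y$ from observational data usually requires adjusting for covariates, and covariates are often missing. Saadati and Tian [17] studied the *m-adjustment formula*

$$P(y\mid do(x))=\sum_{\mathbf z}P(y\mid x,\mathbf z,\mathbf R_{\mathbf Z}=1)\,P(\mathbf z\mid \mathbf R_{\mathbf Z}=1), \tag{1}$$

where $\mathbf R_{\mathbf Z}=1$ says that all of $\mathbf Z$ is observed. They gave a graphical criterion for its validity, and showed that a graph can have exponentially many valid sets.

An analyst who picks one of these sets discards the records that are incomplete for it. Some of those records are complete for another valid set. The rest contain no valid set, but their fragments might be pieced together using the independences of the graph. This suggests a question: *what can be learned about the effect from the records that m-adjustment discards?* A criterion for formula (1) cannot answer it, because the comparison is with all estimators.

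We study the question under treatment overlap, the assumption that ordinary adjustment needs. The contributions are:

- We prove that m-adjustment is complete as a method. If no m-adjustment set exists, the entire distribution of the incomplete records fails to determine the effect (Theorem 1).
- We prove that the existence of an m-adjustment set is NP-complete (Theorem 2). The criterion of [17] is unaffected, but the guarantees stated there for its two algorithms need correction.
- We show that record-wise adjustment is optimal in the worst case (Theorems 3 and 4). For data missing completely at random, the minimax variance has a closed form. The graph enters it only through the probability that a record contains a back-door set.

## 2 Definitions and Related Work

Bold letters denote sets. All variables have finite domains, which are not fixed in advance.

**Missing data and m-graphs.** We use structural causal models [14] and m-graphs [12]. An m-graph $G$ is a DAG on $X$, $Y$, always observed covariates $\mathbf V_o$, partially observed covariates $\mathbf V_m$, hidden variables, and indicators $\mathbf R$. The covariate $V_j\in\mathbf V_m$ is observed when $R_j=1$. We write $\mathbf R_{\mathbf Z}$ for the indicators of $\mathbf Z\cap\mathbf V_m$, and $A\leftrightarrow B$ for a hidden root with children $A$ and $B$. Throughout we assume:

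- **(A1)** $X$ and $Y$ are always observed, $Y$ is the only child of $X$, and $Y$ has no children.
- **(A2)** Indicators have no children.

Thus the covariates and their missingness precede the treatment. Any covariate or hidden variable may be a parent of any indicator, so the data may be missing not at random (MNAR).

A value $\mathbf r$ of $\mathbf R$ is a *pattern*, and $\mathbf O(\mathbf r)$ is the set of covariates observed in it. A *record* consists of $X$, $Y$, $\mathbf R$ and the values of $\mathbf O(\mathbf R)$. We fix values $x,y$ and put $\theta=P(y\mid do(x))$.

**Separation.** Let $G'$ be $G$ without the edge $X\to Y$. Parents, ancestors and d-separation refer to $G'$ when graphs are discussed, and every vertex is its own ancestor. If $Y$ is replaced by the counterfactual $Y_x$, the joint distribution is Markov to $G'$. A *back-door set* is a set of covariates that d-separates $X$ and $Y$.

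**Lemma 1.**

(a) A set $\mathbf S$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of $An(\{X,Y\}\cup\mathbf S)$ [9].

(b) If a set $\mathbf O$ of covariates contains a back-door set, then $\mathbf O\cap An(\{X,Y\})$ is one [20, 21].

(c) Removing indicators from a d-separating set leaves a d-separating set.

Part (c) holds because a childless vertex is never a non-collider on a path.

**Adjustment under missing data.** Call an indicator *linked* if it has a common ancestor with $Y$. Under (A1), conditions (a) and (d) of the criterion in [17, Definition 8] are vacuous, and the other two read as follows.

**Definition 1 (M-Adjustment Set [17]).** A set $\mathbf Z$ of covariates is an m-adjustment set if no indicator in $\mathbf R_{\mathbf Z}$ is linked and $(X\perp Y\mid \mathbf Z,\mathbf R_{\mathbf Z})_{G'}$.

**Related work.** Since [17], a complete criterion has been found for recovering the joint distribution of variables and indicators [13]. There are also sound algorithms for the distribution of the variables alone [2, 6], nonidentifiability constructions for particular structures [8], and conditions for complete-case regression [11]. Identification from several marginal distributions is studied in [10], and the role of positivity in [4, 7]. With complete data, back-door sets can be found in polynomial time [21] and compared for efficiency [19]. To our knowledge, none of this work compares m-adjustment with all estimators.

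Several of our ingredients are known. Adjusting within missingness patterns goes back to Rosenbaum and Rubin [16]; see also [3]. Our estimator uses the augmentation of Robins, Rotnitzky and Zhao [15]. Parity constructions are standard in nonidentifiability proofs [18], and [8] combines models coordinatewise to obtain faithfulness. The random flow in Appendix B is a linear secret-sharing scheme, dual to the connectivity scheme of Benaloh and Rudich (see [1]).

## 3 Completeness of M-Adjustment

Fix $0<\eta\le 1/4$.

**Definition 2 (Recoverability under Overlap).** Let $\mathcal M(G,\eta,\pi)$ be the class of models compatible with $G$ in which $\mathbf R$ has distribution $\pi$ and $P(x\mid pa(X))\ge\eta$ for all parent values. The effect $\theta$ is *recoverable* in this class if any two members with the same distribution of records have the same $\theta$.

Call $\pi$ a *product law* if it makes the indicators independent with $P(R_j=1)=p_j\in(0,1)$. This restricts only the marginal distribution of $\mathbf R$, so the data may still be MNAR.

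**Theorem 1 (Completeness).** For every product law $\pi$, the effect is recoverable in $\mathcal M(G,\eta,\pi)$ if and only if $G$ has an m-adjustment set. The "if" part holds for every $\pi$ that gives complete records positive probability.

The equivalence therefore also holds if we assume only that every pattern has positive probability. Excluding models with zero probabilities does not help an estimator.

**Corollary 1.** Suppose $G$ has no m-adjustment set and $\pi$ is a product law. Then there are fixed domains and a constant $\gamma>0$ with the following property. At every sample size, every estimator has worst-case mean squared error at least $\gamma$ over the strictly positive members of $\mathcal M(G,\eta,\pi)$ with these domains.

The proofs are in Appendix A. The difficulty is that one change in the effect must be hidden from exponentially many patterns at once. We hide it from each event $\mathbf R_{\mathbf W}=1$ separately and multiply the constructions.

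The theorem depends on the assumptions in Definition 2. For example, take $X\leftarrow V\to Y$ and $R_V\leftarrow C\to Y$, with $C$ always observed. There is no m-adjustment set. Weighting by $1/P(R_V=1\mid C)$ recovers the effect, but it needs a further positivity assumption. Theorem 1 says that every method that goes beyond m-adjustment needs some further assumption.

The obstruction is not always a small response probability. Suppose no indicator is linked and all parents of indicators are hidden roots. Then the two models in our proof have $P(R_j=1\mid pa(R_j))$ as close to $p_j$ as we wish.

## 4 Finding M-Adjustment Sets

By Lemma 1(b), one test decides whether a back-door set exists. With missing data, each covariate brings its indicator into the conditioning set, and the indicator may open a path. Consider the graph with $X\to Y$ and

$$Z\to X,\qquad Y\leftrightarrow Z\leftrightarrow R_Z\leftrightarrow X. \tag{2}$$

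The indicator is not linked. The empty set leaves $X\leftarrow Z\leftrightarrow Y$ open, while $\{Z\}$ opens the bidirected path. So there is no m-adjustment set. The algorithm FindMinAdjSet of [17] nevertheless selects $\{Z\}$, and hence (2) is a counterexample to [17, Theorem 4].

**Theorem 2 (Complexity).** Deciding whether an m-graph has an m-adjustment set is NP-complete, even if no indicator is linked and all parents of indicators are hidden roots.

The proof is in Appendix A. Unless $\mathrm P=\mathrm{NP}$, m-adjustment sets therefore cannot be listed with polynomial delay, contrary to [17, Theorem 3]. The pruning test used there accepts separators that contain a covariate without its indicator.

## 5 Record-Wise Adjustment

The discarded records do not make new effects recoverable under overlap. We now show that they can greatly improve precision.

### 5.1 Formula and estimator

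**Definition 3 (Usable Pattern).** Let $\mathbf Z(\mathbf r)=\mathbf O(\mathbf r)\cap An(\{X,Y\})$. The pattern $\mathbf r$ is *usable* if $\mathbf Z(\mathbf r)$ is a back-door set.

By Lemma 1(b), a pattern is usable exactly when it reveals some back-door set. This takes one d-separation test per record.

Let $\mathbf L$ be the linked indicators and $\mathbf F$ the others. For values $\mathbf l$ of positive probability, put

$$\rho(\mathbf l)=P(\mathbf R\text{ is usable}\mid \mathbf L=\mathbf l),\qquad \Lambda=E\big[1/\rho(\mathbf L)\big]\in[1,\infty].$$

Both depend only on $G$ and $\pi$.

**Definition 4 (Stratifiable Graph).** $G$ is *stratifiable* if

(a) $(X\perp Y\mid \mathbf Z(\mathbf r),\mathbf R)_{G'}$ for every usable $\mathbf r$, and

(b) $(Y\perp \mathbf F\mid\mathbf L)_{G'}$.

Condition (a) holds if each indicator has at most one parent, which is a root or lies in $An(\{X,Y\})$. Indeed, deleting $\mathbf R$ from the moral graph of $An(\{X,Y\}\cup\mathbf R)$ then leaves the moral graph of $An(\{X,Y\})$ and isolated vertices.

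Condition (b) holds if all parents of linked indicators are ancestors of $Y$, since $An(\mathbf F)$ is then disjoint from $An(\mathbf L\cup\{Y\})$. These cases include self-censoring of causes of the outcome, and the MNAR graphs in Figures 4 and 5 of [17].

**Proposition 1 (Record-Wise Adjustment Formula).** If $G$ is stratifiable and $\Lambda<\infty$, then in $\mathcal M(G,\eta,\pi)$

$$\theta=\sum_{\mathbf r=(\mathbf l,\mathbf f)\text{ usable}}\frac{\pi(\mathbf r)}{\rho(\mathbf l)}\sum_{\mathbf z}P(y\mid x,\mathbf Z(\mathbf r)=\mathbf z,\mathbf r)\,P(\mathbf Z(\mathbf r)=\mathbf z\mid\mathbf r).$$

*Proof.* By (a) and overlap, the inner sum is $P(Y_x=y\mid\mathbf r)$. By (b), this equals $P(Y_x=y\mid \mathbf l)$. The weights of the patterns with a given $\mathbf l$ add up to $P(\mathbf l)$. ∎

To estimate the formula from $n$ independent records, let $T=1\{X=x\}$ and $I=1\{\mathbf R\text{ is usable}\}$. Let $\tilde Y=1$ if $Y=y$ and $\tilde Y=-1$ otherwise. The *cell* $\kappa$ of a usable record is its pattern $\mathbf r$ together with its value of $\mathbf Z(\mathbf r)$. Let $\hat m_\kappa$ be the average of $\tilde Y$ over the records in $\kappa$ with $T=1$, or $0$ if there are none. For a constant $c$, define

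$$\hat\theta_c=\frac12+\frac1{2n}\sum_{i=1}^n\left[\frac{I_i}{\rho(\mathbf L_i)}\,\hat m_{\kappa_i}+c\Big(1-\frac{I_i}{\rho(\mathbf L_i)}\Big)T_i\tilde Y_i\right]. \tag{3}$$

This estimator ignores the covariate values in unusable records.

### 5.2 Optimality

Let $\mathcal R_n(k)$ be the minimax mean squared error for $\theta$ over the members of $\mathcal M(G,\eta,\pi)$ whose domains have size at most $k$. The estimators may use all records, and know $G$, $\eta$ and $\pi$. Define the lower and upper *minimax variance* by

$$\underline v=\sup_k\liminf_{n\to\infty}n\mathcal R_n(k),\qquad \overline v=\sup_k\limsup_{n\to\infty}n\mathcal R_n(k).$$

**Theorem 3 (Optimality under MNAR).** If $G$ is stratifiable and $\pi$ is a product law, then

$$(1-\sqrt\eta)^2\,\frac{\Lambda}{4\eta}\ \le\ \underline v\ \le\ \overline v\ \le\ \frac{\Lambda}{4\eta}.$$

When $\Lambda<\infty$, the estimator $\hat\theta_0$ satisfies the upper bound, and it does so for any $\pi$.

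The bounds differ by a factor of at most four, which tends to one as $\eta\to0$. The next theorem covers data missing completely at random, with any dependence among the indicators.

**Theorem 4 (Exact Minimax Variance).** Suppose no indicator has a common ancestor with $X$ or $Y$. Let $\pi$ be the distribution of $\mathbf R$ in some model compatible with $G$, and let $\rho>0$ be the probability of a usable pattern. Then

$$\underline v=\overline v=\begin{cases}\dfrac{1+\eta-2\sqrt{\eta(1-\rho)}}{4\eta\rho}, & \rho\le 1-\eta,\\[3mm] \dfrac1{4\eta}, & \rho\ge1-\eta.\end{cases}$$

The value is attained by $\hat\theta_c$ with $1/c=\max\{\eta,\sqrt{\eta(1-\rho)}\}$.

The proofs are in Appendix B. By Theorem 4, no use of imputation, likelihood or the independences of $G$ improves the worst-case guarantee of (3). Also, $1/(4\eta)$ is the value when every record is usable. So missingness has no worst-case cost until the fraction of unusable records exceeds $\eta$.

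These statements are asymptotic, and (3) has a second-order error that grows with the number of cells. If the propensities $e_\kappa=P(x\mid\kappa)$ are known, replace $\hat m_{\kappa_i}$ by $T_i\tilde Y_i/e_{\kappa_i}$. The upper bounds then hold at every $n$ and for all domain sizes.

### 5.3 Examples

An estimator that uses only the records complete for $\mathbf Z$ has worst-case variance at least $1/(4\eta P(\mathbf R_{\mathbf Z}=1))$. To see this, randomize $X$ with $P(x)=\eta$ and let $Y$ depend on $X$ alone. Then $\theta$ is a Bernoulli mean, seen in a fraction $\eta P(\mathbf R_{\mathbf Z}=1)$ of the records.

Following Figure 5 of [17], take $g$ chains

$$X\leftarrow V_{i1}\to\cdots\to V_{ih}\to Y,\qquad i=1,\dots,g,$$

and observe each covariate independently with probability $1/2$. Every m-adjustment set meets every chain, so every fixed set has worst-case variance at least $2^g/(4\eta)$. In contrast, $\rho=(1-2^{-h})^g$, which is at least $1/2$ when $h\ge1+\log_2 g$. Record-wise adjustment then has variance at most $1/(2\eta)$, whatever $g$ is.

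For an MNAR example, take $X\leftarrow A\to B\to Y$ with $B\to R_B$, and let $R_A$ have no parents. The only m-adjustment set is $\{A\}$, which inflates the worst-case variance by at least $1/p_A$. Here $\Lambda=p_B+(1-p_B)/p_A$. So the self-censored covariate $B$ can remove nearly all of this inflation, although it belongs to no m-adjustment set.

## 6 Conclusion

For baseline covariates under treatment overlap, m-adjustment recovers every effect that is recoverable, although finding a valid set is NP-hard. Committing to one set can waste almost all of the information in the data. Letting each record use its own set removes this loss in the worst case, exactly or up to a small constant. We have not determined the minimax variance for graphs that are not stratifiable, and we make no claim about observed mediators or missingness caused by the treatment or outcome.

## Appendix A: Proofs in Sections 3 and 4

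A *layer* is a finite family of two-valued random variables, called bits, attached to vertices other than $X$ and $Y$. The bits at a vertex are generated from the bits at its parents and fresh randomness. To *send* a bit along a directed path is to copy it from vertex to vertex, so that the last vertex can read it.

**Lemma 2.** Suppose $G$ has no m-adjustment set. For every $\mathbf W\subseteq\mathbf V_m$ and $\delta\in(0,1)$, there is a layer with

- a function $a_{\mathbf W}\in[1-\delta,1]$ of the bits at the parents of $X$,
- a function $\Delta_{\mathbf W}\in[-1,1]$ of the bits at the parents of $Y$, with $E\Delta_{\mathbf W}>0$,
- mutually independent bits $r_{\mathbf W,j}\in\{0,1\}$, one at each $R_j$, with means at least $1-\delta$,

such that

$$E\Big[a_{\mathbf W}\,\Delta_{\mathbf W}\prod_{V_j\in\mathbf W}r_{\mathbf W,j}\ \Big|\ \text{bits at }\mathbf V_o\cup\mathbf W\Big]=0. \tag{4}$$

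**Proof.** *Case 1: some $R_j\in\mathbf R_{\mathbf W}$ is linked.* A common ancestor of $R_j$ and $Y$ draws $b\in\{0,1\}$ with mean $1-\delta$ and sends it to both. Set $r_{\mathbf W,j}=b$ and $\Delta_{\mathbf W}=1-b$. Set $a_{\mathbf W}$ and the other $r_{\mathbf W,j'}$ to $1$. The product in (4) is identically zero.

*Case 2: no indicator in $\mathbf R_{\mathbf W}$ is linked.* Let $\mathbf A=An(\{X,Y\}\cup\mathbf R_{\mathbf W})$ and $\mathbf Z=(\mathbf V_o\cup\mathbf W)\cap\mathbf A$. If $\mathbf Z\cup\mathbf R_{\mathbf W}$ d-separated $X$ and $Y$, Lemma 1(c) would make $\mathbf Z$ an m-adjustment set. So by Lemma 1(a), the moral graph of $\mathbf A$ has a path

$$X,H_1,\dots,H_m,Y$$

that avoids $\mathbf Z\cup\mathbf R_{\mathbf W}$. The only indicators in $\mathbf A$ are those of $\mathbf R_{\mathbf W}$, so each $H_i$ is hidden or lies in $\mathbf V_m\setminus\mathbf W$. Since $X$ and $Y$ are childless in $G'$, we have $m\ge1$, $H_1$ is a parent of $X$, and $H_m$ is a parent of $Y$.

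For each $i<m$, adjacency in the moral graph gives a vertex $C_i\in\mathbf A$ such that each of $H_i,H_{i+1}$ is $C_i$ or a parent of $C_i$. Choose a directed path, possibly of length zero, from $C_i$ to $\{X,Y\}\cup\mathbf R_{\mathbf W}$. Partition the indices $i<m$ into $J_X,J_Y,J_R$ according to whether this path ends at $X$, at $Y$ or at an indicator.

Each $H_i$ draws an independent uniform sign $s_i$. Then $C_i$ can compute $t_i=s_is_{i+1}$, and $s_1,t_1,\dots,t_{m-1}$ are independent uniform signs. Fix $\varepsilon\in(0,1)$.

- For $i\in J_X\cup J_Y$, the vertex $C_i$ sends $t_i$ along its path.
- For $i\in J_R$, it draws $b_i\in\{0,1\}$ with conditional mean $(1+\varepsilon t_i)/(1+\varepsilon)$, and stores and sends only $b_i$.

Let $r_{\mathbf W,j}$ be the product of the bits $b_i$ sent to $R_j$, an empty product being $1$. The $b_i$ are independent with mean $1/(1+\varepsilon)$, and each goes to one indicator. So the $r_{\mathbf W,j}$ are independent. Put

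$$\alpha=s_1\prod_{i\in J_X}t_i,\qquad \beta=s_m\prod_{i\in J_Y}t_i,\qquad a_{\mathbf W}=\frac{1+\varepsilon\alpha}{1+\varepsilon},\qquad \Delta_{\mathbf W}=\frac{\varepsilon^{|J_R|+1}-\beta}{2}.$$

The sign $\beta$ is uniform, so $E\Delta_{\mathbf W}>0$. The bounds involving $\delta$ hold for small $\varepsilon$.

Let $\mathcal B$ consist of the $t_i$ with $i\in J_X\cup J_Y$ and all the $b_i$. Every bit at $\mathbf V_o\cup\mathbf W$ is a copy of a member of $\mathcal B$. It therefore suffices to prove (4) conditionally on $\mathcal B$.

If some $b_i=0$, the product in (4) vanishes. Otherwise, given $\mathcal B$, the signs $t_i$ with $i\in J_R$ are independent with mean $\varepsilon$, and $s_1$ is uniform and independent of them. Since $s_m=s_1\prod_{i<m}t_i$, both $\alpha$ and $\beta$ have conditional mean zero, and $\alpha\beta=\prod_{i\in J_R}t_i$ has conditional mean $\varepsilon^{|J_R|}$. Hence

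$$E\big[(1+\varepsilon\alpha)(\varepsilon^{|J_R|+1}-\beta)\mid\mathcal B\big]=\varepsilon^{|J_R|+1}-\varepsilon\cdot\varepsilon^{|J_R|}=0.\qquad∎$$

**Proof of Theorem 1 (if).** Let $\mathbf Z$ be an m-adjustment set. We have $P(\mathbf R_{\mathbf Z}=1)>0$. Also $P(x\mid\mathbf z,\mathbf R_{\mathbf Z}=1)\ge\eta$ whenever the conditioning event has positive probability, because $\mathbf Z$ and $\mathbf R$ are non-descendants of $X$. Definition 1 gives $Y_x\perp X\mid\mathbf Z,\mathbf R_{\mathbf Z}$ and $Y_x\perp\mathbf R_{\mathbf Z}$. So the right side of (1) equals $P(Y_x=y\mid\mathbf R_{\mathbf Z}=1)=\theta$.

**Proof of Theorem 1 (only if).** Suppose there is no m-adjustment set. Choose $\delta$ so that $(1-\delta)^{2^{|\mathbf V_m|}}$ exceeds $1/2$ and every $p_j$. Take independent layers from Lemma 2, one for each $\mathbf W\subseteq\mathbf V_m$. Each covariate and hidden variable is the tuple of its bits in all layers. Set

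$$R_j=\xi_j\prod_{\mathbf W}r_{\mathbf W,j},\qquad P(x\mid pa(X))=\frac12\prod_{\mathbf W}a_{\mathbf W}\in\Big[\frac14,\frac12\Big].$$

Here $X$ is binary, and $\xi_j$ is an independent Bernoulli variable chosen so that $P(R_j=1)=p_j$. The indicators are independent, so $\mathbf R$ has distribution $\pi$.

Let $Y\in\{-1,1\}$ and $y=1$. Define models $M^+$ and $M^-$ by giving $Y$ the conditional mean $\pm\frac12\,1\{X=x\}\prod_{\mathbf W}\Delta_{\mathbf W}$. Both lie in $\mathcal M(G,\eta,\pi)$. Their effects differ, since

$$\theta^\pm=\frac12\pm\frac14\prod_{\mathbf W}E\Delta_{\mathbf W}.$$

Fix $\mathbf W$ and a value $\mathbf v$ of $\mathbf V_o\cup\mathbf W$, and compare $P(\mathbf v,x',y',\mathbf R_{\mathbf W}=1)$ in the two models. The difference is zero for $x'\ne x$. For $x'=x$, independence of the layers shows that it equals

$$\frac{y'}4\prod_{V_j\in\mathbf W}E\xi_j\ \cdot\ \prod_{\mathbf W'\subseteq\mathbf V_m}E\Big[1\{\text{layer }\mathbf W'\text{ agrees with }\mathbf v\}\,a_{\mathbf W'}\Delta_{\mathbf W'}\prod_{V_j\in\mathbf W}r_{\mathbf W',j}\Big].$$

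The factor with $\mathbf W'=\mathbf W$ is zero by (4). So these probabilities agree for every $\mathbf W$. They determine the distribution of records, by marginalization and inclusion–exclusion:

$$P(\mathbf v,x',y',\mathbf R_{\mathbf W}=1,\mathbf R_{\mathbf V_m\setminus\mathbf W}=0)=\sum_{\mathbf W'\supseteq\mathbf W}(-1)^{|\mathbf W'\setminus\mathbf W|}P(\mathbf v,x',y',\mathbf R_{\mathbf W'}=1).$$

Thus $\theta$ is not recoverable. ∎

For the last claim of Section 3, suppose no indicator is linked and all parents of indicators are hidden roots. Only Case 2 occurs. Each $C_i$ has a parent, so for $i\in J_R$ it is the indicator itself. Hence $P(R_j=1\mid pa(R_j))\to p_j$ uniformly as $\varepsilon\to0$ in all layers.

**Proof of Corollary 1.** We may assume the estimator takes values in $[0,1]$. Its mean squared error is at least $\gamma=(\theta^+-\theta^-)^2/4$ in one of $M^\pm$.

Perturb that model by flipping each bit independently with probability $\zeta$ whenever it is generated or copied. Flip each $R_j$ with probability $\zeta$ as well, and retune $\xi_j$ to keep the mean $p_j$. This is possible for small $\zeta$, because $0<E\xi_j<1$. The indicators remain independent, so the new model is a strictly positive member of the class. At a fixed sample size, its mean squared error tends to that of the original as $\zeta\to0$. ∎

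**Proof of Theorem 2.** Definition 1 can be checked in polynomial time, so the problem is in NP.

Given a 3-CNF formula, introduce a partially observed covariate $V_{it}$ for the $t$-th literal of clause $i$, and one always observed covariate $B$. Add $X\to Y$ and the following edges:

- $X\leftarrow B\leftrightarrow Y$;
- $X\leftarrow V_{i1}\to V_{i2}\to V_{i3}\to Y$ for every clause $i$;
- $B\leftrightarrow R_V$ for every positive occurrence $V$, and $R_{V'}\leftrightarrow X$ for every negative occurrence $V'$;
- $R_V\leftrightarrow R_{V'}$ whenever $V$ and $V'$ are complementary occurrences.

No indicator is linked, and all parents of indicators are hidden roots.

An m-adjustment set must contain $B$ and meet every clause chain. It cannot contain complementary occurrences $V,V'$, since these would open $Y\leftrightarrow B\leftrightarrow R_V\leftrightarrow R_{V'}\leftrightarrow X$. Its literals therefore extend to a satisfying assignment.

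Conversely, given a satisfying assignment, let $\mathbf Z$ consist of $B$ and the true occurrences. A path from $Y$ to $X$ in $G'$ is either a clause chain, which is blocked, or starts with $Y\leftrightarrow B$. If it continues with $B\to X$, it is blocked at $B$. Otherwise it continues with $B\leftrightarrow R_V\leftrightarrow R_{V'}$ for complementary $V,V'$. Both indicators are childless colliders, and one is outside $\mathbf R_{\mathbf Z}$. So this path is blocked too. ∎

## Appendix B: Proofs for Theorems 3 and 4

### Upper bounds

For a cell $\kappa$ of positive probability, let $e=P(x\mid\kappa)\in[\eta,1]$ and $m=E[\tilde Y\mid x,\kappa]$. For a record, put

$$\phi=m+\frac{T(\tilde Y-m)}{e},\qquad \psi=\frac{I}{\rho(\mathbf L)}\,\phi+c\Big(1-\frac I{\rho(\mathbf L)}\Big)T\tilde Y,$$

where $\phi$ is needed only when $I=1$. Then

$$E[\phi\mid\kappa]=m,\qquad E[\phi^2\mid\kappa]=m^2+\frac{1-m^2}{e},\qquad E[\phi T\tilde Y\mid\kappa]=em^2+1-m^2. \tag{5}$$

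**Lemma 3.** Suppose $E\psi=2\theta-1$, there are at most $K$ cells, and $\rho_{\min}=\min_{\mathbf l}\rho(\mathbf l)>0$. Then

$$\sqrt{E(\hat\theta_c-\theta)^2}\ \le\ \sqrt{\frac{E\psi^2}{4n}}+\frac{2K}{n\eta\rho_{\min}}.$$

**Proof.** Consider a cell with $N$ records, of which $B$ have $T=1$. Let $Q$ be the sum of $\hat m_\kappa-\phi_i$ over the cell. If $B=0$, then $Q=-Nm$. Otherwise

$$Q=\Big(\frac NB-\frac1e\Big)\sum_{i\in\kappa:\,T_i=1}(\tilde Y_i-m).$$

Given $N$, the count $B$ is binomial with mean $\lambda=Ne$. Given also $B$, the summands are independent, centered and of variance at most $1$. With expectations conditional on $N$, and using $1/B\le2/(B+1)$ for $B\ge1$,

$$e^2EQ^2\le 2E\frac{(B-\lambda)^2}{B+1}+\lambda^2\exp(-\lambda).$$

The binomial distribution satisfies $E[1/(B+1)]\le\min\{1,1/\lambda\}$. Therefore

$$E\frac{(B-\lambda)^2}{B+1}=(\lambda+1)\Big((\lambda+1)E\frac1{B+1}-1\Big)\le2,$$

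and $EQ^2\le5/\eta^2$. Summing over cells, the $L^2$ distance between $2\hat\theta_c-1$ and $n^{-1}\sum_i\psi_i$ is at most $\sqrt5K/(n\eta\rho_{\min})$. The latter average is unbiased for $2\theta-1$ with variance at most $E\psi^2/n$. ∎

For bounded domains $K$ is bounded, so it remains to bound $E\psi^2/4$.

**Theorem 3.** Take $c=0$. Proposition 1 gives $E\psi=2\theta-1$. By (5), $E\psi^2\le E[I/\rho(\mathbf L)^2]/\eta=\Lambda/\eta$. ∎

**Theorem 4.** The sets $An(\mathbf R)$ and $An(\{X,Y\})$ are disjoint. Hence $\mathbf L$ is empty, $G$ is stratifiable, and $I$ is independent of $(X,Y)$. The second term of $\psi$ has mean zero, so again $E\psi=2\theta-1$. Expanding the square and using $E[T\mid I=0]=E[T\mid I=1]$ gives

$$\rho\,E\psi^2=E\big[\phi^2+(1-\rho)(c^2T-2c\,\phi T\tilde Y)\ \big|\ I=1\big].$$

By (5), the conditional mean of the bracket in a cell is $(1-m^2)f(e)+m^2\tilde f(e)$, where

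$$f(e)=\frac1e+(1-\rho)(c^2e-2c),\qquad \tilde f(e)=1+(1-\rho)\,e\,(c^2-2c).$$

Since $\eta\le1/4$, we have $c\ge2$, so $\tilde f(e)\le\tilde f(1)=f(1)$. The function $f$ is convex, and

$$f(\eta)-f(1)=(1-\eta)\big(1/\eta-(1-\rho)c^2\big)\ge0.$$

Thus $E\psi^2\le f(\eta)/\rho$. Finally, $f(\eta)=1+1/\eta-2\sqrt{(1-\rho)/\eta}$ if $\rho\le1-\eta$, and $f(\eta)=\rho/\eta$ otherwise. ∎

With known propensities, use $\phi=T\tilde Y/e$. Its mean in a cell is still $m$, and its other two moments in (5) are $1/e$ and $1$. The same bounds on $E\psi^2$ follow, and there is no remainder term.

### Lower bounds

We need a quantity that both $X$ and $Y$ can read from their parents, but that no unusable record reveals through its covariates.

Let $\mathbf A=An(\{X,Y\})$. A *flow* labels the edges of $G'$ within $\mathbf A$ by elements of $\mathbb Z_q$, so that inflow equals outflow at every vertex except $X$ and $Y$. The flows form a group under addition.

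Every vertex of $\mathbf A\setminus\{X,Y\}$ has an outgoing edge within $\mathbf A$. In topological order, let each such vertex choose its outgoing labels uniformly, subject to their sum being its inflow. Its value is the tuple of its *outgoing* labels. This model is compatible with $G'$, and it gives every flow the same probability. Let $S$ be the inflow of $X$. The inflow of $Y$ is then $-S$, so both can read $S$.

**Lemma 4.** If a set $\mathbf Z\subseteq\mathbf A$ of covariates is not a back-door set, then $S$ is uniform and independent of $\mathbf Z$.

**Proof.** Take a path from $Y$ to $X$ that is open given $\mathbf Z$. It lies in $\mathbf A$. Label its edges $+1$ or $-1$ according to whether they are traversed forwards or backwards, and label all other edges $0$. This is a flow with $S=1$.

The tail of each edge of the path is an interior non-collider, so it is outside $\mathbf Z$. Adding this flow to the random flow therefore preserves its distribution, leaves the value of $\mathbf Z$ unchanged, and increases $S$ by $1$. ∎

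If the empty set is a back-door set, every pattern is usable. The Bernoulli submodel of Section 5.3 then gives $\underline v\ge1/(4\eta)$, which suffices for both theorems. So assume it is not. By Lemma 4, $S$ is uniform.

**The models.** Generate $\mathbf R$ with distribution $\pi$, independently of the flow, as follows.

- For Theorem 4, take the mechanisms of $An(\mathbf R)$ from a model that attains $\pi$.
- For Theorem 3, each unlinked indicator is an independent coin. Each linked indicator is an independent coin drawn at a common ancestor with $Y$ and sent to both, in extra coordinates.

In both cases $Y$ can read $\mathbf L$. Unused variables are constant.

Let $X$ be binary with $P(x\mid pa(X))=e(S)\in\{\eta,1\}$, and put $\bar e=E\,e(S)$. As $q$ grows, the available values of $\bar e$ become dense in $[\eta,1]$. Since $e$ takes only two values,

$$E[1/e]=(1+\eta-\bar e)/\eta. \tag{6}$$

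Let $Y\in\{-1,1\}$ and $y=1$. For a function $d=d_{\mathbf L}(S)$ and a small real $u$, give $Y$ the conditional mean $uTd$. Then $\theta=(1+uEd)/2$.

**The information in a record.** Let $\Omega$ be the record without $Y$, and let $\bar d=E[d\mid\Omega]$. The distribution of $\Omega$ does not depend on $u$, and $E[Y\mid\Omega]=uT\bar d$. So the Fisher information is

$$J(u)=E\Big[\frac{T\bar d^{\,2}}{1-u^2\bar d^{\,2}}\Big].$$

On an unusable pattern with $T=1$, Lemma 4 gives $\bar d=E[e\,d_{\mathbf l}]/\bar e$. On usable patterns we apply Jensen's inequality. With the expectations on the right taken over $S$, this gives

$$J(0)\le\sum_{\mathbf l}P(\mathbf l)\Big\{\rho(\mathbf l)\,E[e\,d_{\mathbf l}^2]+(1-\rho(\mathbf l))\frac{(E[e\,d_{\mathbf l}])^2}{\bar e}\Big\}. \tag{7}$$

Take a smooth prior on $[-u_0,u_0]$ that vanishes at the endpoints and has finite Fisher information $J_{\rm prior}$. The van Trees inequality [5] says that every estimator of $u$ has worst-case mean squared error at least $1/(n\sup_{|u|\le u_0}J(u)+J_{\rm prior})$. Letting $n\to\infty$ and then $u_0\to0$, we obtain, whenever $Ed\ne0$,

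$$\underline v\ge\frac{(Ed)^2}{4J(0)}. \tag{8}$$

The right side is infinite if $J(0)=0$.

**Theorem 3.** Let $D_0=E[1/e]-1/\bar e$. By (6), $D_0\to(1-\sqrt\eta)^2/\eta$ as $\bar e\to\sqrt\eta$.

If $\Lambda<\infty$, take $d_{\mathbf l}=(1/e-1/\bar e)/\rho(\mathbf l)$. Then $E[e\,d_{\mathbf l}]=0$ and $E[e\,d_{\mathbf l}^2]=D_0/\rho(\mathbf l)^2$. So (7) gives $J(0)\le D_0\Lambda$, while $Ed=D_0\Lambda$. By (8), $\underline v\ge D_0\Lambda/4$, which yields the claimed bound.

If $\rho(\mathbf l_0)=0$ for some $\mathbf l_0$, take $d_{\mathbf l}=(1/e-1/\bar e)\,1\{\mathbf l=\mathbf l_0\}$. Then $J(0)=0$ and $Ed>0$, so $\underline v=\infty$. ∎

**Theorem 4.** Take $d=1/e-(1-\rho)/\bar e$ and let $D=Ed$. Then $E[ed]=\rho$ and $E[ed^2]=E[1/e]-(1-\rho^2)/\bar e$. By (7),

$$J(0)\le\rho\Big(E[1/e]-\frac{1-\rho^2}{\bar e}\Big)+\frac{(1-\rho)\rho^2}{\bar e}=\rho D.$$

By (6) and (8),

$$\underline v\ge\frac D{4\rho}=\frac1{4\rho}\Big(\frac{1+\eta-\bar e}{\eta}-\frac{1-\rho}{\bar e}\Big).$$

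Letting $\bar e\to\max\{\eta,\sqrt{\eta(1-\rho)}\}$ gives the value in the theorem. ∎
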